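# Four Postulates Leave Exactly Three Logics of Acyclic, Totally Ordered Abstract Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy, Reduction and Optimization are three procedures for detaching obligations from prioritized norms, and they give three different answers to the Order Puzzle. We show that four postulates leave no other procedure. Two of them say that the outcome is a stable extension under a context-independent notion of defeat, and the only one when every premise has a single source. The other two are weak forms of *lex superior* and cumulativity. All systems considered are finite and totally ordered. On acyclic systems of norms over literals, exactly these three procedures satisfy the postulates, so the answer to the Order Puzzle determines the answer to every such system. The weakest link and last link principles are derived in the proof. On systems with single-literal bodies in which cycles are allowed but no norm directly negates its own body, only Greedy and Optimization remain. On full propositional logic, only Optimization remains.

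## 1 Introduction

A hierarchy of norms does not by itself say what ought to be done. When norms are conditional, a weak norm may trigger a strong one, and there are many proposals for handling this [4, 5, 7, 11, 13].

The standard illustration is the Order Puzzle [13]. It is winter ($w$). A Captain requires heating in winter, $(w,h)$. A Major forbids opening the window in winter, $(w,\neg o)$. A Colonel requires an open window whenever the heating is on, $(h,o)$. These norms have ranks 1, 2 and 3. Liao, Oren, van der Torre and Villata [14] consider three procedures, which disagree about the case.

*Greedy*, after Brewka [4], repeatedly applies the highest norm that can be applied. It detaches $h$ and $\neg o$.

*Reduction*, after Brewka and Eiter [5], settles each question by the highest norm that the final outcome triggers. It detaches $h$ and $o$.

*Optimization*, adapted from Hansen [11], retains norms in order of rank as long as they can be obeyed together. It detaches only $\neg o$.

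Liao et al. connect Greedy with the weakest link principle of formal argumentation, Reduction with the last link principle, and Optimization with additional defeats. They concede that their selection of procedures may look arbitrary, and they ask which logics can be captured by standard argumentation. This leads to our research question.

> *Which detachment procedures are possible at all, if every violation of a norm has to be justified by argumentation?*

We give four postulates. Stability requires each violated norm to be the loser of a minimal conflict whose other members are respected, where the loser depends only on the structure and ranking of that conflict. Determinacy requires this to fix the outcome when every premise has a single source. Lex superior protects the highest norm when it is directly applicable. First-step cumulativity says that one particular conclusion, if drawn, may be treated as a fact.

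For finite, totally ordered systems we prove the following.

| Class of systems | Procedures satisfying the postulates |
|---|---|
| Acyclic, over literals, with or without conjunctive bodies (Theorem 1) | Greedy, Reduction, Optimization |
| Single-literal bodies, cycles allowed, no norm $(x,\bar x)$ (Theorem 2) | Greedy, Optimization |
| All propositional systems (Theorem 3) | Optimization |

The postulates do not assume that arguments have strengths, that comparisons between arguments are transitive, or that a defeated argument fails at its final step. We derive a notion of strength and show that it must be the weakest link or the last link. We also show that Stability and Determinacy hold for every procedure with a standard argumentation representation on acyclic systems. Under the other two postulates, such a procedure is therefore Greedy or Reduction.

Section 2 defines the systems and procedures, and Section 3 introduces the postulates. Section 4 derives the strength of arguments. Sections 5 and 6 prove the characterizations. Section 7 discusses related work, and Section 8 concludes.

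## 2 Hierarchical abstract normative systems

We use literals over an infinite set of atoms and write $\bar x$ for the complement of $x$. A set of literals is *consistent* if it contains no complementary pair.

**Definition 1 (Normative system).** A *norm* $u$ consists of a finite set of literals $\mathrm{body}(u)$ and a literal $\mathrm{head}(u)$. A *system* $H=(N,C,<)$ consists of a finite set $N$ of norms, a finite consistent *context* $C$ of literals called *facts*, and a strict total order on $N$. The system is

- *unary* if every body has at most one element;
- *acyclic* if the atoms can be ordered so that, in each norm, the atoms of the body precede the atom of the head;
- *unambiguous* if each literal outside $C$ that occurs in a body is the head of at most one norm.

Unary systems are the totally ordered hierarchical abstract normative systems of [14], and we write their norms as $(a,x)$ or $(\top,x)$. We represent the order by distinct real ranks and use the same letter for a norm and its rank. By $H+x$ we mean $H$ with $x$ added to the context.

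A set $X$ of literals *triggers* $u$ if $\mathrm{body}(u)\subseteq X$. A triggered norm is *violated* by $X$ if its head is not in $X$. It is *applicable* in $X$ if neither its head nor the complement of its head is in $X$. For $R\subseteq N$, let $\mathrm{out}(R)$ be the least superset of $C$ that violates no norm of $R$. We call $R$ *consistent* if $\mathrm{out}(R)$ is consistent.

A *detachment procedure* $D$ on a class of systems assigns one set $D(H)$, the *extension*, to each system in the class. For convenience our extensions include the context.

**Definition 2 (The three procedures).**

- *Greedy* starts from $C$ and adds the head of the highest applicable norm until no norm is applicable.
- *Reduction*, on an acyclic system, returns the set $X$ consisting of $C$ and, for each atom not decided by $C$, the head of the highest norm triggered by $X$ whose head is on that atom, if there is such a norm.
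- *Optimization* visits the norms from highest to lowest and keeps each norm that is consistent with those already kept. It returns $\mathrm{out}(R)$, where $R$ is the set of kept norms.

The condition for Reduction is the fixed-point condition of [14] written out. On an acyclic system it has exactly one solution, by induction along the order of the atoms.

**Example 1 (Order Puzzle).** The puzzle is unary, acyclic and unambiguous, with $C=\{w\}$. Its three extensions are $\{w,h,\neg o\}$, $\{w,h,o\}$ and $\{w,\neg o\}$. They violate the norms of rank 3, 2 and 1, respectively.

## 3 Argumentation theory and postulates

### 3.1 Arguments and conflicts

**Definition 3 (Argument, conflict).** An *argument* for a literal $x\notin C$ is a minimal set $\alpha$ of norms with $x\in\mathrm{out}(\alpha)$. Its norm with head $x$ is denoted by $\mathrm{last}(\alpha)$. A *conflict* is a minimal inconsistent set of norms.

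Given a conflict $K$, generate $\mathrm{out}(K)$ one literal at a time and stop at the first contradiction. By minimality every norm has been used, each for a new literal. So the heads in $K$ are distinct, they are not facts, and $\mathrm{out}(K)$ contains exactly one complementary pair.

In an acyclic system there are therefore two kinds of conflict. A *factual conflict* is an argument for the complement of a fact. A *duel* is a conflict $\alpha\cup\beta$ formed by arguments for $x$ and $\bar x$. The two arguments may share norms, but neither $x$ nor $\bar x$ occurs in their bodies.

A norm is *initial* if $C$ triggers it. The *lead* of an argument or conflict $K$ is its highest initial norm. If $|K|\ge2$ and $r$ is the lead, then $K/r$ denotes $K\setminus\{r\}$ in the context $C\cup\{\mathrm{head}(r)\}$. It is again an argument or a conflict, respectively.

### 3.2 Defeat and stable extensions

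At least one norm must be given up in each conflict. We allow any rule for choosing it that looks only at the structure and ranking of the conflict.

**Definition 4 (Shape, policy).** Two conflicts, each in its own context, have the same *shape* if an order-preserving bijection between them preserves, for every subset $S$ and member $u$,

1. whether $C\cup\mathrm{head}(S)$ triggers $u$, and
2. whether $C\cup\mathrm{head}(S)$ is consistent.

The shape of an argument is defined by the order and item 1. A *policy* $\lambda$ selects a *loser* $\lambda(K)\in K$ in every conflict and commutes with these bijections.

We regard $K\setminus\{\lambda(K)\}$ as collectively defeating $\lambda(K)$. This gives an argumentation framework on $N$ in the sense of Nielsen and Parsons [17]. We work with the complements of its stable extensions.

**Definition 5 (Stable rejection).** A set $V\subseteq N$ is a *stable rejection* if it meets every conflict and each $v\in V$ is the loser of some conflict $K$ with $K\cap V=\{v\}$.

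In that case $N\setminus V$ is a maximal consistent set. Hence $V$ is exactly the set of norms violated by $\mathrm{out}(N\setminus V)$.

### 3.3 The postulates

**Definition 6 (Postulates).** We consider the following conditions on a procedure $D$.

- **P1 (Stability).** There is a policy such that, for every $H$, we have $D(H)=\mathrm{out}(N\setminus V)$ for some stable rejection $V$.
- **P2 (Determinacy).** Under this policy, an unambiguous system has at most one stable rejection.
- **P3 (Lex superior).** If the highest norm of $N$ is applicable in $C$, then its head is in $D(H)$.
- **P4 (First-step cumulativity).** If $x$ is the head of the highest norm among those applicable in $C$, and $x\in D(H)$, then $D(H+x)=D(H)$.

In an unambiguous system each norm ends at most one argument. In other systems, defeat between norms does not record which argument is meant, and P2 imposes nothing. P4 is a special case of cumulativity [15]. It does not require the highest applicable norm to be applied.

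**Proposition 1 (Soundness).** *Greedy and Optimization satisfy P1–P4 on all systems. Reduction satisfies P1–P4 on acyclic systems.*

*Proof.* We first note:

$(\ast)$ If the loser of every conflict is its last member in one fixed list of norms, then there is at most one stable rejection.

Indeed, $v\in V$ if and only if $v$ is last in a conflict whose other members are outside $V$. This determines $V$ by induction along the list.

*Optimization.* Let $\lambda(K)=\min K$. Every discarded norm forms a conflict with higher kept norms. This gives P1, and $(\ast)$ gives P2. P3 is immediate. If a member of the extension is added to the context, the kept norms remain consistent with the same output, and inconsistent sets remain inconsistent. The same norms are therefore kept. So Optimization is fully cumulative, and in particular satisfies P4.

*Reduction.* Let the loser of a factual conflict be its last norm, and the loser of a duel the lower of its two last norms. Let $X$ be the extension. For each literal of $X\setminus C$, choose the highest triggered norm with that head. By acyclicity the chosen set $A$ has $\mathrm{out}(A)=X$. If $u$ is violated, the complement of its head is a fact or the head of a higher norm in $A$. Thus $A\cup\{u\}$ contains a conflict with loser $u$, which proves P1.

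Conversely, let $V$ be any stable rejection, and let $X'=\mathrm{out}(N\setminus V)$. On an atom not decided by $C$, the highest norm triggered by $X'$ cannot be in $V$, since its rejection would require a higher triggered opponent. Hence $X'=X$, which proves P2. P3 is immediate. For $x\in X$, the set $X$ also satisfies the defining condition for $H+x$, so Reduction is fully cumulative.

*Greedy.* P3 and P4 are immediate. Form the *queue* of a set of norms by repeatedly listing the highest unlisted norm triggered by $C$ and the heads already listed, ignoring consistency. This is the structure-preference order of [22]. Let $\lambda(K)$ be the last norm in the queue of $K$.

In an unambiguous system a conflict contains the unique source of each of its non-factual premises. Its queue is therefore the restriction of the queue of $N$, and $(\ast)$ gives P2.

For P1, let $A$ be the set of norms that Greedy applies, and let $u$ be violated. Choose a conflict $K\subseteq A\cup\{u\}$. It contains $u$, and its complementary pair contains $\mathrm{head}(u)$. The heads in $A\cup\{u\}$ are distinct. So at each stage of the run, a member of $K$ is triggered exactly when the facts and the applied members of $K$ trigger it.

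While some member of $K\setminus\{u\}$ is unapplied, every triggered unapplied member of $K$ is applicable. For members of $A$ this holds because they are applied later. For $u$ it holds because otherwise $u$ and the applied members of $K$ would form a smaller inconsistent set. The run thus follows the queue of $K$ until only $u$ is left. Hence $\lambda(K)=u$. ∎

## 4 Deriving weakest link and last link

In this section $D$ satisfies P1–P4, with policy $\lambda$, either on all acyclic systems or on all unary acyclic systems. Every construction below is acyclic and unambiguous, and it is unary when its input is unary.

Only shapes matter, so we may realize arguments with fresh atoms. An added initial norm can be given a fresh fact as its body, so it never coincides with an existing norm. New ranks are always distinct from existing ones. We write $[t]$ for an argument with one norm, of rank $t$, and $[r,t]$ for a chain of two norms with first rank $r$ and last rank $t$.

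**Lemma 1 (Agreement and contraction).**

(a) *If two losers in an unambiguous system both belong to every conflict of the system, they are equal.*

(b) *Let $K$ be a conflict with $|K|\ge2$ and lead $r$. Then $\lambda(K)\in\{r,\lambda(K/r)\}$. If $r=\max K$, then $\lambda(K)=\lambda(K/r)$.*

*Proof.* (a) Each of the two losers is by itself a stable rejection, so P2 applies.

(b) Consider the system whose norms are those of $K$. By P1 its extension violates exactly $\lambda(K)$. Its highest applicable norm is $r$. If $r=\max K$, then $\lambda(K)\ne r$ by P3. Whenever $\lambda(K)\ne r$, the head of $r$ is detached. By P4, adding it to the context preserves the extension, and hence the violated norm. The only conflict in the new context is $K/r$. ∎

In particular, the lower norm loses a duel between two single norms.

**Definition 7 (Breaking point).** The *breaking point* $c(\alpha)$ of an argument is the loser of the factual conflict that arises when the complement of its conclusion is a fact.

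An argument that loses always breaks at the same place.

**Lemma 2 (Independence of the opponent).** *If the loser of a duel $\alpha\cup\beta$ belongs to $\alpha$, then it is $c(\alpha)$.*

*Proof.* Add an argument $[t]$ for the conclusion of $\beta$, with $t$ above all other ranks. The only conflicts are $\alpha\cup\beta$ and $\alpha\cup[t]$. The second has loser $c(\alpha)$ by Lemma 1(b). Both losers lie in $\alpha$, so Lemma 1(a) applies. ∎

Say that $\alpha$ *resists* $t$ if $t$ is the loser when $\alpha$ is opposed by $[t]$.

**Lemma 3 (Strength).** *Every argument $\alpha$ has a strength $s(\alpha)$, which is one of its ranks or $-\infty$, such that $\alpha$ resists $t$ exactly when $t<s(\alpha)$.*

*Proof.* Suppose that $\alpha$, an argument for $x$, resists $t$ but does not resist some $t'<t$. Choose $t'<q<t$. Take $\alpha$ and $[q]$ as arguments for $x$, and $[t]$ and $[t']$ as arguments for $\bar x$. There are four conflicts:

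| Conflict | $\alpha\cup[t]$ | $\alpha\cup[t']$ | $[q]\cup[t]$ | $[q]\cup[t']$ |
|---|---|---|---|---|
| Loser | $t$ | $c(\alpha)$ | $q$ | $t'$ |

Both $\{t,t'\}$ and $\{c(\alpha),q\}$ are stable rejections, contrary to P2.

So resistance is downward closed. It depends only on the position of $t$ among the ranks of $\alpha$, and it fails above all of them by Lemma 1(b). This gives the threshold. ∎

The norms at which $c(\alpha)$ and $s(\alpha)$ are attained depend only on the shape of $\alpha$.

**Lemma 4 (Comparison).** *If $\alpha\cup\beta$ is a duel with $s(\alpha)>s(\beta)$ and $c(\beta)\notin\alpha$, then its loser is $c(\beta)$.*

*Proof.* Otherwise the loser is $c(\alpha)$, by Lemma 2. Choose $s(\alpha)>t>t'>s(\beta)$. Add $[t]$ for the conclusion of $\beta$, and $[t']$ for the conclusion of $\alpha$. There are four conflicts:

| Conflict | $\alpha\cup\beta$ | $\alpha\cup[t]$ | $[t']\cup[t]$ | $[t']\cup\beta$ |
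|---|---|---|---|---|
| Loser | $c(\alpha)$ | $t$ | $t'$ | $c(\beta)$ |

The set $\{c(\alpha),t'\}$ is a stable rejection. So is $\{c(\beta),t\}$, because $c(\beta)\notin\alpha$. This contradicts P2. ∎

**Lemma 5 (Breaking at the lead).** *Let $\alpha$ have lead $r$ and at least two norms. If $c(\alpha)=r$, then $s(\alpha)=r$.*

*Proof.* Let $x$ be the conclusion of $\alpha$.

Suppose first that $s(\alpha)<r$. Choose $s(\alpha)<q<t_2<t_1<r$. Add $[q]$ for $\bar x$, and add norms $(\mathrm{head}(r),e)$ and $(e,x)$ of ranks $t_1$ and $t_2$, with $e$ fresh. There are two conflicts. The conflict $\alpha\cup[q]$ has loser $r$. The conflict $\{r,t_1,t_2,q\}$ has loser $q$, by repeated use of Lemma 1(b). Both conflicts contain $r$ and $q$, contrary to Lemma 1(a).

Suppose next that $s(\alpha)>r$, so that $s(\alpha)$ is the rank of a norm $z\ne r$. Make four copies $\alpha_1^+,\alpha_1^-,\alpha_2^+,\alpha_2^-$ of $\alpha$. Let $\alpha_i^+$ and $\alpha_i^-$ share their copy $r_i$ of $r$, and let the copies be otherwise disjoint. Give $\alpha_1^+$ and $\alpha_2^-$ the conclusions $x$ and $\bar x$. Give $\alpha_2^+$ and $\alpha_1^-$ the conclusions $y$ and $\bar y$, with $y$ fresh.

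Rank the copies of each norm close enough to the original that all four arguments have the shape of $\alpha$. Among the copies of $z$, put those in the $+$ arguments above those in the $-$ arguments. The only conflicts are $\alpha_1^+\cup\alpha_2^-$ and $\alpha_2^+\cup\alpha_1^-$. By Lemma 4 their losers are $r_2$ and $r_1$. Both conflicts contain both losers, again contrary to Lemma 1(a). ∎

We can now determine what happens to chains of two norms.

**Lemma 6 (Three types).** *Exactly one of the following rows holds for all chains $[r,t]$.*

| Type | $s([r,t])$ | $c([r,t])$ |
|---|---|---|
| G | $\min(r,t)$ | $t$ |
| R | $t$ | $t$ |
| O | $\min(r,t)$ | $\min(r,t)$ |

*Proof.* Let $r>t$. Lemma 1(b) gives $c([r,t])=t$. It also shows that the chain resists a rank $q<r$ exactly when $[t]$ does. So $s([r,t])=t$, as all three rows state.

All chains with $r<t$ have the same shape. If their breaking point is $r$, Lemma 5 gives type O. If it is $t$, we need only exclude $s([r,t])=-\infty$.

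Oppose $[r,t]$ by a chain $[r,t']$ that shares its first norm, where $t'<r$. By Lemma 2 the loser is not $r$, so by Lemma 1(b) it is $t'$. If $s([r,t])$ were $-\infty$, Lemma 4 would make $t$ the loser. ∎

**Example 2 (Order Puzzle continued).** The puzzle is the duel between $[1,3]$ and $[2]$. Its loser is 3 in type G, 2 in type R and 1 in type O.

**Proposition 2 (Weakest link or last link).** *For every argument $\alpha$:*

| Type | $s(\alpha)$ | $c(\alpha)$ |
|---|---|---|
| G | $\min\alpha$ | $\mathrm{last}(\alpha)$ |
| R | $\mathrm{last}(\alpha)$ | $\mathrm{last}(\alpha)$ |
| O | $\min\alpha$ | $\min\alpha$ |

*Proof.* We use induction on $|\alpha|$. The case of one norm is clear. Let $\alpha$ be a larger argument for $x$, with lead $r$, and put $\alpha'=\alpha/r$. Let $\beta_t=[r,t]$ consist of $r$ itself and a new norm $(\mathrm{head}(r),\bar x)$ of rank $t$. The duel $K_t=\alpha\cup\beta_t$ has lead $r$, and $K_t/r=\alpha'\cup[t]$. Therefore

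$$
\lambda(K_t)\in
\begin{cases}
\{r,\ t\} & \text{if } t<s(\alpha'),\\
\{r,\ c(\alpha')\} & \text{if } t>s(\alpha').
\end{cases}
\tag{1}
$$

*Types G and R.* Here $c(\beta_t)=t$, so Lemma 2 excludes $r$ in (1). Taking $t$ large and applying Lemma 2 to $\alpha$ gives $c(\alpha)=c(\alpha')=\mathrm{last}(\alpha)$.

Neither breaking point is shared, so Lemma 4 can be used in both directions. Together with (1), it gives

$$
s(\beta_t)\le s(\alpha)\le s(\beta_{t'})\qquad\text{whenever } t<s(\alpha')<t'.
$$

Let $t$ and $t'$ tend to $s(\alpha')$, which is finite by induction. In type G we obtain $s(\alpha)=\min(r,s(\alpha'))=\min\alpha$. In type R we obtain $s(\alpha)=s(\alpha')=\mathrm{last}(\alpha)$.

*Type O.* Put $m=\min\alpha'=s(\alpha')=c(\alpha')$.

If $r<m$, choose $r<t<m$. Then $c(\beta_t)=r$, so Lemma 2 excludes $t$ in (1). The loser is $r$. Thus $c(\alpha)=r$ by Lemma 2, and $s(\alpha)=r$ by Lemma 5.

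If $r>m$, choose $m<t<r$. Then $c(\beta_t)=t$, so Lemma 2 excludes $r$ in (1), and $c(\alpha)=m$. Now oppose $\alpha$ by any $[q]$ with $q<r$. The lead of this duel is $r$, which is not the loser by Lemma 2. By Lemma 1(b), $\alpha$ resists $q$ exactly when $\alpha'$ does. Hence $s(\alpha)=m$. ∎

## 5 Characterization results for acyclic systems

**Theorem 1 (Exactly three procedures).** *A detachment procedure on all acyclic systems satisfies P1–P4 if and only if it is Greedy, Reduction or Optimization. The same holds for procedures defined only on the unary acyclic systems.*

*Proof.* Proposition 1 gives one direction. For the other, consider the three types.

*Type O.* The loser of a factual conflict is its minimum. In a duel $K=\alpha\cup\beta$, assume that $\min K\in\beta$. If also $\min K\in\alpha$, both breaking points equal $\min K$, and it is the loser by Lemma 2. Otherwise it is the loser by Lemma 4. So $\lambda$ is the policy of Optimization. By $(\ast)$ and P1, $D$ is Optimization.

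*Type R.* The last norms of a duel are not shared, so by Lemma 4 the lower one loses. Thus $\lambda$ is the policy of Reduction. In Proposition 1 we showed that every stable rejection under this policy yields the Reduction extension. So $D$ is Reduction.

*Type G.* We claim that the lead $r$ of a conflict with at least two norms is never its loser. By Lemma 2 and Proposition 2, the loser is the last norm of one of the arguments that form the conflict. If it were $r$, the conflict would be a duel $[r]\cup\beta$. The initial norms of $\beta$ are below $r$, so $s(\beta)<r$. Then $\beta$ does not resist $r$, a contradiction.

Now let $H$ be any system. If no norm is applicable in $C$, every consistent set of norms has output $C$, so $D(H)=C$. Otherwise let $r$ be the highest applicable norm. Every conflict containing $r$ has at least two norms, and its initial norms are applicable, so its lead is $r$. By the claim, $r$ belongs to no stable rejection. Hence $\mathrm{head}(r)\in D(H)$, and P4 gives $D(H)=D(H+\mathrm{head}(r))$. By induction on the number of undecided atoms occurring in $N$, the procedure $D$ is Greedy. ∎

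In particular, two procedures that satisfy the postulates and agree on the Order Puzzle agree on every acyclic system in their domain. The remaining choice can be expressed by three principles:

- *Directness:* a norm is violated only if the complement of its head is in the extension.
- *Cumulativity:* $D(H+x)=D(H)$ for every $x\in D(H)$.
- *Conservativity:* adding a norm below all other norms removes nothing from the extension.

**Corollary 1 (Trilemma).** *Under P1–P4 on acyclic systems, directness and conservativity characterize Greedy. Directness and cumulativity characterize Reduction. Cumulativity and conservativity characterize Optimization. No procedure satisfies all three.*

*Proof.* Each procedure has the two stated properties, by its definition and the proof of Proposition 1. Each fails the third on the Order Puzzle. Greedy changes its answer when $h$ becomes a fact. Reduction loses $\neg o$ when the Captain's norm is added to the other two. Optimization violates $(w,h)$ without detaching $\neg h$. Now apply Theorem 1. ∎

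We next relate P1 and P2 to ordinary argumentation frameworks [8].

**Definition 8 (Standard representation).** A *lifting* is a relation "$\alpha$ beats $\beta$" between arguments with complementary conclusions. It depends only on the two arguments, the order on their norms and the context. On duels it depends only on the shape.

The associated framework has the facts and the arguments as nodes. An argument defeats every argument with a subargument that it beats. A fact defeats every argument with a subargument for its complement.

The lifting is a *standard representation* of $D$ if, for every acyclic $H$ in the domain of $D$, this framework has exactly one stable extension, and the conclusions of that extension are consistent and form $D(H)$.

**Proposition 3 (Standard representations are covered).** *A procedure on the acyclic systems, or on the unary acyclic systems, that has a standard representation satisfies P1 and P2.*

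*Proof.* In a duel exactly one argument beats the other. Otherwise the duel, taken as a system, would have an inconsistent stable extension or two stable extensions. Let $\lambda$ select the last norm of the beaten argument, and the last norm of a factual conflict.

Let $E$ be the stable extension for $H$, and let $R$ be the set of norms not violated by $D(H)$. Since $E$ is closed under subarguments, its arguments lie in $R$, and $\mathrm{out}(R)=D(H)$. Let $u\notin R$ have head $x$. If $\bar x\in C$, then $R\cup\{u\}$ contains a factual conflict with loser $u$.

Otherwise consider the subsystem consisting of $u$ and the norms of $R$ whose heads are $\bar x$ or lie on earlier atoms. Its only defeats are between arguments for $x$ and arguments for $\bar x$. It has an argument for $x$. Each such argument is beaten by an argument for $\bar x$ from $E$, because its proper subarguments have conclusions in $D(H)$.

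So deleting the arguments for $x$ leaves a stable extension of the subsystem. By uniqueness, deleting those for $\bar x$ does not. Hence some argument $\beta$ for $\bar x$ is unbeaten in the subsystem. Extend $\beta$ by triggered norms of $R$ in the subsystem, each with a new head, until $u$ is triggered. Together with $u$, the resulting set contains a duel $\alpha\cup\beta$ with $\mathrm{last}(\alpha)=u$. Its loser is $u$. This proves P1.

For P2, let $V$ be a stable rejection in an unambiguous system. The facts and the arguments that avoid $V$ form a conflict-free set. Any other argument contains some $v\in V$, and hence the unique argument ending in $v$. The conflict that justifies rejecting $v$ supplies a defeater in our set. So this set is the stable extension, and $V$ is the set of norms violated by $D(H)$. ∎

**Corollary 2 (No third lifting).** *A procedure as in Proposition 3 that satisfies P3 and P4 is Greedy or Reduction. For Reduction, the lifting decides every duel by the last links. For Greedy, it decides every unary duel by the weakest unshared links. Optimization has no standard representation.*

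*Proof.* The policy in Proposition 3 selects last norms, which excludes type O. The last link statement was shown in Theorem 1. In type G, remove the common initial segment of a unary duel by Lemma 1(b), and apply Lemma 4 to the two disjoint remainders. ∎

Neither P3 nor P4 can be omitted from Theorem 1. Optimization with the order reversed satisfies P1, P2 and P4.

For P4, compare arguments by their highest norms and break ties by their last norms. This lifting has a unique stable extension on each acyclic system: proceed atom by atom, and on each undecided atom let the best argument whose proper subarguments are accepted prevail. The resulting procedure satisfies P1 and P2 by Proposition 3, and it clearly satisfies P3. It lets $[3,1]$ beat $[2]$, which none of the three procedures does.

## 6 Characterization results for cyclic and propositional systems

Enlarging the class of systems eliminates first Reduction and then Greedy.

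**Theorem 2 (Exactly two procedures).** *On the class of all unary systems with no norm of the form $(x,\bar x)$, exactly Greedy and Optimization satisfy P1–P4.*

*Proof.* Both satisfy the postulates by Proposition 1. Conversely, let $D$ satisfy them. Its restriction to acyclic systems has type G, R or O.

Type R is impossible. Consider $(\top,a)$, $(\top,b)$, $(a,\neg b)$ and $(b,\neg a)$, with ranks $1,2,3,4$. This system is unambiguous. Its conflicts $\{1,2,3\}$ and $\{1,2,4\}$ would have losers 2 and 1, contrary to Lemma 1(a).

The only conflicts whose shapes do not occur in acyclic systems are *loops*: paths that pass through a derived literal $\bar x$ and end in $x$. By assumption, a loop has at least three norms. Its first norm is its lead. The last steps of Theorem 1 in types G and O did not use acyclicity. It therefore suffices to show that the first norm of a loop never loses in type G, and that the minimum of a loop always loses in type O.

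Let $K$ be a loop with first norm $r$ and last norm $v=(b,x)$. For $z\in K\setminus\{v\}$, the *test at $z$* adds a highest initial norm whose head is the complement of $\mathrm{head}(z)$. The resulting system is unambiguous. Its only conflicts are $K$ and the duel between the new norm and the initial segment of $K$ ending in $z$.

*Type G.* Perform the test at the second norm $z$. The new duel has loser $z$, and both conflicts contain $r$ and $z$. By Lemma 1(a), $\lambda(K)\ne r$.

*Type O.* We use induction on $|K|$. The conflict $K/r$ is a shorter loop or a factual conflict. Hence $\lambda(K)\in\{r,m\}$, where $m=\min(K\setminus\{r\})$. If $m\neq v$, perform the test at $m$. The new duel has loser $\min K$, and both conflicts contain $r$ and $m$. So $\lambda(K)=\min K$.

Now let $m=v$, and suppose that the higher of $r$ and $v$ loses. With fresh atoms $d,e,q$, add the fact $\neg q$, a norm $z=(\top,d)$ ranked between $r$ and $v$, and four norms ranked above everything else:

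$$
(d,b),\qquad (x,q),\qquad (\mathrm{head}(r),e),\qquad (d,\neg e).
$$

Since $b\ne\bar x$, the conflicts are exactly the following:

- the loop $K$;
- the set $\{z,(d,b),v,(x,q)\}$;
- the set $\{r,(\mathrm{head}(r),e),z,(d,\neg e)\}$;
- the initial segment of $K$ leading to $\bar x$, together with $\{z,(d,b),v\}$.

The last three are not loops, so their losers are their minima. Write $\{r,z,v\}$ as $u_1<u_2<u_3$. The four conflicts meet this set in $\{u_1,u_3\}$, $\{u_1,u_2\}$, $\{u_2,u_3\}$ and $\{u_1,u_2,u_3\}$, in some order. The corresponding losers are $u_3,u_1,u_2,u_1$.

A stable rejection consists of losers and meets every conflict, so it contains at least two of the $u_i$. But rejecting $u_1$ requires keeping $u_2$, rejecting $u_2$ requires keeping $u_3$, and rejecting $u_3$ requires keeping $u_1$. There is no stable rejection, contrary to P1. ∎

Finally, let bodies, heads and facts be arbitrary propositional formulas. We read membership as classical entailment in the definitions of triggering, violation and applicability. The set $\mathrm{out}(R)$ is the least classical theory that contains $C$ and violates no norm of $R$, as in input/output logic with reuse and throughput [16]. Conflicts, shapes, policies, Optimization and the postulates P1, P3 and P4 are defined as before.

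**Theorem 3 (Exactly one procedure).** *On all finite, totally ordered propositional systems with consistent contexts, Optimization is the only procedure satisfying P1, P3 and P4. Its policy has a unique stable rejection in every such system.*

*Proof.* The proofs of $(\ast)$, of soundness for Optimization and of Lemma 1(b) apply unchanged. It remains to show that P1, P3 and P4 force $\lambda(K)=\min K$.

Let $K=\{u_1,\dots,u_n\}$ be a conflict in context $C$. Take distinct atoms $a_1,\dots,a_n,p,q$. For $S\subseteq K$ put $a_S=\bigwedge_{u_i\in S}a_i$, and define

$$
\tau_i=\bigvee\{a_S: C\cup\mathrm{head}(S)\vdash\mathrm{body}(u_i)\},\qquad
\iota=\bigvee\{a_S: C\cup\mathrm{head}(S)\vdash\bot\}.
$$

Let $K'$ consist of the norms $(\tau_i\vee p,\ a_i)$, ordered like $K$, and let $C_0=\{\neg a_K,\ q\to\neg\iota\}$. The formulas $\tau_i$ and $\iota$ are monotone. So for a given set of heads, consistency and triggering can be checked by making all other $a_i$ false. This yields three observations.

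1. In context $C_0\cup\{q\}$, the set $K'$ has the triggering and consistency relations of $K$. It is therefore a conflict with the shape of $K$.
2. In context $C_0$, every proper subset of $K'$ has consistent heads and triggers the same norms as its counterpart in $K$. All norms are triggered in turn, so $K'$ is a conflict.
3. In context $C_0\cup\{p\}$, every proper subset has consistent heads and all norms are initial. Again $K'$ is a conflict.

For $y\in\{p,q\}$, add the highest norm $(\top,y)$ to $K'$ in context $C_0$. This norm is applicable. By the observations, $K'$ is the only conflict both before and after $y$ is made a fact. By P3 and P4, the extension is the same in the two cases, and hence so is the loser.

Thus $K'$ has the same loser in all three contexts. In the third context, repeated use of Lemma 1(b) shows that the loser is $\min K'$. The first observation transfers this to $K$. ∎

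**Example 3 (Greedy with disjunction).** Take $(\top,a)$ with rank 1 and $(a\vee p,\neg a)$ with rank 2. Greedy violates the second norm. After $(\top,p)$ is added with rank 3, Greedy violates the first. The only conflict is the same in both systems, so Greedy fails P1.

## 7 Discussion and related work

The closest work is that of Liao et al. [14], from which we take the unary framework, the three procedures and the motivating question. They start from each procedure and look for an argumentation representation. Pardo and Straßer [18] address problems in those translations and extend them to modular orders. Our results go in the converse direction, from conditions on representations to the list of possible procedures. The proofs do not use the earlier translations.

Dung [9] developed an axiomatic analysis of attack relations with priorities, in which context independence and cumulativity are central. P1 and P4 are indebted to these ideas. Chen et al. [6] and Pardo et al. [19] examine variants of weakest link in his framework, and [6] proves an impossibility result for prioritized default logic under his axioms. Spaans [21] studies principles for numerical argument strength. Our postulates allow a defeat to fall on any norm of a conflict and require only one instance of cumulativity. This is what lets a single characterization contain all three procedures.

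Young, Modgil and Rodrigues [22] represent prioritized default logic over classical logic by an argument preference computed from the entire rule base. Example 3 shows that the ranked structure of a minimal conflict would not suffice. Principles for comparing prioritized formalisms also appear in [5, 7].

Some of our tools have antecedents elsewhere. Selecting elements from minimal inconsistent sets is the idea behind safe contraction and kernel contraction [1, 12]. Bienvenu and Bourgaux [3] turn prioritized minimal conflicts into collective attacks. The threshold in Lemma 3 is analogous to positional dictatorship in social choice with ordinal information [10, 20], and the overall method follows Arrow's [2].

The results have definite limits. We assume a total order and a single extension. Policies see only shapes, so they cannot use the specificity of factual conditions. We have not classified procedures on cyclic systems over literals with conjunctive bodies, nor settled whether P2 can be omitted from Theorems 1 and 2.

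## 8 Conclusions

On acyclic, totally ordered systems over literals, Greedy, Reduction and Optimization exhaust the procedures that satisfy four postulates. The strength of an argument is forced to be its weakest link or its last link. In the first case, a defeated argument fails either always at its end or always at that link. These three possibilities are the three answers to the Order Puzzle, and choosing among them amounts to giving up one of cumulativity, conservativity and directness. Admitting cycles removes Reduction, and admitting all propositional norms also removes Greedy.

The next question is whether a comparably short list exists for partial orders, where a procedure must be allowed several extensions.
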